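# Sublearning Beyond Enumeration: Theories with Finitely Many Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursive functions is *sublearnable* if one machine learns its members and all of their subfunctions. We determine the power of behaviourally correct sublearning for classes of $k$-valued functions that contain the eventually constant ones. Such a class is sublearnable iff it is covered by an effective list of recursively bounded $\Pi^0_1$ classes, each of which is *finite*. Thus every successful learner can be replaced by one that enumerates refutable theories with finitely many models and deduces their consequences. On these classes, sublearnability is preserved by unions and by general recursive operators. It is also equivalent to prediction, by a partial recursive predictor, with a mistake bound independent of the order of the data.

For functions of arbitrary range, we obtain a behaviourally correct counterpart of Bārzdiņš' conjecture. A class that extends every finite binary string has such a cover iff all of its images under general recursive operators are behaviourally correctly sublearnable. Finally, an oracle permits behaviourally correct sublearning of all recursive functions, with oracle-free hypotheses, iff it is high.

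## 1 Introduction

In learning in the limit [10], a machine reads the graph of a recursive function and conjectures programs for it. The basic method is identification by enumeration: fix an effective list of total functions, and conjecture the first one that fits the data. Other classes are learnable too, but the standard examples hide a program in the values of each function. This raises a basic question. Which methods of learning remain once such coding is ruled out?

Bārzdiņš proposed to rule out coding by requiring that all images of a class under general recursive operators be learnable. He conjectured that only enumeration survives this test of *robustness*. Fulk [9] refuted the conjecture. Ott and Stephan [19] proved it for explanatory learning of classes closed under finite variations. Jain, Kinber and Wiehagen [12] introduced a different test, *sublearning*. Here the machine receives an arbitrary part of the graph and must find a program that is correct on that part. For classes closed under finite variations, they showed that explanatory sublearning with total hypotheses again leaves only enumeration. With partial hypotheses, it leaves enumeration of a measurable class.

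For *behaviourally correct* (**Bc**) learning, the programs may keep changing, provided almost all of them are correct. Here enumeration is not the answer. Robust **Bc**-learning goes beyond explanatory learning [11]. Ott and Stephan [19] studied a second method, based on families of bounded recursive trees, and used it to characterize bounded totally reliable **Bc**-learning. They also showed that this method does not exhaust even their strong form of robust **Bc**-learning. In [12], **Bc**-sublearning is separated from the explanatory types, but it is not characterized.

We show that sublearning singles out exactly this second method. By a *theory* we mean a recursive bound on function values together with an r.e. list of forbidden finite patterns. A class is *finitely covered* if there is an effective list of theories, each with finitely many models, such that every function in the class is a model of one of them. Call a class of $k$-valued recursive functions *full* if it contains all eventually constant $k$-valued functions. For $k=2$, this is any class of recursive sets that includes the finite and the cofinite sets. Our results are as follows.

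- A full class is **Bc**-sublearnable iff it is finitely covered (Theorem 10). No closure property is assumed. Consequently, unions and images of full **Bc**-sublearnable classes are **Bc**-sublearnable. In ordinary learning, closure under union fails [2,3].

- A full class is finitely covered iff a partial recursive predictor makes at most $m(f)$ mistakes on each member $f$, whatever the order of the data. Failure to answer counts as a mistake (Theorems 9 and 10).

- On full classes, the six distinct explanatory and behaviourally correct types of [12] reduce to three. Each is described by a condition on the models of a theory (Theorems 15 and 16).

- Let a class of recursive functions, of arbitrary range, contain an extension of every finite binary string. Then all of its images are **Bc**-sublearnable iff it is finitely covered (Theorem 18). In particular, this gives a **Bc** counterpart of [12, Theorem 64] for classes closed under finite variations.

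- An oracle suffices to **Bc**-sublearn all recursive functions iff it is high (Theorem 20). This is the condition that Adleman and Blum [1] found for explanatory learning. For ordinary **Bc**-learning, even some low oracles suffice [7].

We also show that the characterizations fail if only one constant is required, if the range is unrestricted in Theorem 10, or if the assumption on strings is dropped in Theorem 18.

The central step is Lemma 8. Suppose that a predictor, on seeing one value again and again at new arguments, always comes to predict that value at least once. Then only finitely many $k$-valued functions can extend a given finite history without ever contradicting the predictor. This turns an arbitrary sublearner for a full class into a list of theories with finitely many models.

Finite covers and the learner of Proposition 6 are adapted from [19]; see also [4] for learning branches of trees. Our contribution is the necessity of finite covers for sublearning, the mistake bound, and their consequences. The link between **Bc** and partial predictors goes back to Podnieks [20]. Lu characterized prediction by arbitrary, not necessarily computable, learners, both with target-dependent mistake bounds [15] and with finitely many mistakes [16]. Computable online prediction is studied in [6,14]. There the predictor must answer on all realizable data, whereas ours may diverge at the price of a mistake.

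Section 2 fixes the notation, and Section 3 introduces finite covers. Section 4 contains the characterization, and Section 5 applies it to the other sublearning types. Sections 6 and 7 deal with robust learning and with oracles.

## 2 Notation and Preliminaries

We follow [12], and refer to [21] for recursion theory. $N$ is the set of natural numbers, and $\langle\cdot,\cdot\rangle$ is a recursive pairing function, extended to tuples. We fix an acceptable numbering $\varphi$ with step-counting functions $\Phi$. Functions are identified with their graphs.

$\mathcal R$ is the class of total recursive functions. For $k\ge2$, $\mathcal R_k$ consists of its members with values below $k$, and $\mathrm{EC}_k$ consists of the eventually constant members of $\mathcal R_k$. A *predicate* is a total $\{0,1\}$-valued function. Zero is the constant function $0$.

A class $\mathcal C$ is *$k$-full* if $\mathrm{EC}_k\subseteq\mathcal C\subseteq\mathcal R_k$. It is *dense* if every finite binary string is an initial segment of one of its members. **NUM** consists of the subclasses of r.e. classes of total recursive functions. A *general recursive operator* is a recursive operator that maps all total functions to total functions.

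A function $d$ *dominates* $t$ if $t(x)\le d(x)$ for almost all $x$. A set $A$ is *high* if $\emptyset''\le_T A'$. By Martin's theorem [17], $A$ is high iff some $A$-recursive function dominates every member of $\mathcal R$. We also use the fact that $\mathcal R_2$ is not **Bc**-learnable [2,5].

### 2.1 Sublearning and Prediction

A *text* for a partial function $\psi$ is an infinite sequence of pairs and pause symbols in which exactly the pairs of $\psi$ occur. $T[n]$ is the initial segment of $T$ of length $n$, and $\mathrm{content}(\sigma)$ is the set of pairs in $\sigma$. A learning machine $\mathbf M$ is a partial recursive map from finite segments to programs.

**Definition 1** [12] A class $\mathcal C\subseteq\mathcal R$ is in **SubBc** iff there is a machine $\mathbf M$ such that, for every $f\in\mathcal C$, every $\psi\subseteq f$ and every text $T$ for $\psi$, we have $\psi\subseteq\varphi_{\mathbf M(T[n])}$ for almost all $n$.

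This is the type **AllPartSubBc** of [12]. The other types are named by three substitutions:

- **Inf** in place of **All** restricts the requirement to infinite $\psi$.
- **Tot** in place of **Part** requires almost all hypotheses to be total.
- **Ex** in place of **Bc** requires the programs to converge.

We use three results of [12]: $\mathbf{NUM}\subseteq\mathbf{AllTotSubEx}$ (Proposition 22), $\mathbf{SubBc}=\mathbf{InfPartSubBc}$ (Theorem 33), and $\mathbf{AllTotSubBc}=\mathbf{AllTotSubEx}$ (Theorem 34).

A *data sequence* is a finite or infinite sequence $S=(x_0,y_0),(x_1,y_1),\dots$ with pairwise distinct $x_n$. It is *from $h$* if its pairs belong to $h$, and *complete* if every argument occurs. Where a function is expected, a data sequence stands for its content. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$.

**Definition 2** (a) A *predictor* is a partial recursive function $G(\sigma,x)$ of a finite data sequence and a number.

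(b) On a data sequence $S$, round $n$ is a *hit* if $G(S[n],x_n){\downarrow}=y_n$, and an *error* if $G(S[n],x_n){\downarrow}\ne y_n$. A *mistake* is an error or a round in which $G$ diverges.

(c) $G$ is *$k$-inductive* if it has infinitely many hits on every infinite data sequence whose values are below $k$ and eventually constant.

We fix an effective list $G_0,G_1,\dots$ of all predictors.

## 3 Definitions for Finite Covers

In this section, we define theories and show how to learn with them.

**Definition 3** A *theory* is given by a function $b\in\mathcal R$ and an r.e. set of *forbidden* finite functions. Its *models* are the total functions $h$, recursive or not, that satisfy $h(x)\le b(x)$ for all $x$ and extend no forbidden function.

We identify a theory with its set $P$ of models, which is a recursively bounded $\Pi^0_1$ class. $P_s$ is the set of models obtained from the finitely many prohibitions enumerated within $s$ steps. For a set $P$ of functions, let $P[\psi]=\{h\in P\mid\psi\subseteq h\}$. Compactness gives the following two facts.

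**(F1)** $P[\psi]=\emptyset$ iff $P_s[\alpha]=\emptyset$ for some $s$ and some finite $\alpha\subseteq\psi$.

**(F2)** For finite $\alpha$, the finite set $\{h(x)\mid h\in P_s[\alpha]\}$ can be computed from $s,\alpha,x$. It decreases with $s$, and it equals $\{h(x)\mid h\in P[\alpha]\}$ for large $s$.

If $P$ is finite, each model is the only member of some $P[\alpha]$ with $\alpha$ finite. By (F2), each model is then recursive.

A sequence of theories is *uniform* if its bounds are uniformly recursive and its prohibitions are uniformly r.e.

**Definition 4** A *cover* of $\mathcal C$ is a uniform sequence $P_0,P_1,\dots$ of theories with $\mathcal C\subseteq\bigcup_iP_i$. It is a *finite cover* if every $P_i$ is finite. A class with a finite cover is *finitely covered*.

We write $P_{i,s}$ for $(P_i)_s$. No recursive bound on $\mathrm{card}(P_i)$ is required. For $\mathcal C\subseteq\mathcal R_k$, we may always assume that all models have values below $k$.

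**Proposition 5** *(a) From a theory $P$ and a general recursive operator $\Theta$, one can effectively find a theory whose set of models is $\Theta(P)$.*

*(b) If $\mathcal C$ and $\mathcal D$ are finitely covered, then so are $\mathcal C\cup\mathcal D$, the class of finite variants of members of $\mathcal C$, and $\Theta(\mathcal C)$ for every general recursive $\Theta$. If $\mathcal C$ consists of predicates, the Boolean algebra it generates is finitely covered too.*

Proof. (a) Let $b$ be the bound of $P$. By König's lemma, for each $x$ a search finds an $\ell$ such that $\Theta(h)(x)$ is computed from $h(0),\dots,h(\ell)$ for all $h\le b$. This gives a recursive bound for the images. Forbid $\beta$ when an $s$ is found such that no $h\in P_s$ has $\beta\subseteq\Theta(h)$. By compactness, $\beta$ is forbidden iff no member of $\Theta(P)$ extends it. Since $\Theta(P)$ is closed, it is the set of models.

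(b) For unions, interleave the two covers. For images and finite variants, apply (a); overwriting by a given finite function is a general recursive operator. For Boolean combinations, note that the interleavings of tuples from $P_{i_1}\times\dots\times P_{i_r}$ form a finite theory. Apply (a) to each such theory and each Boolean formula in $r$ variables. ∎

The next learner conjectures the consequences of the data under the first theory not yet refuted. Say that $\psi$ *settles* $P$ if $P[\alpha]=P[\psi]$ for some finite $\alpha\subseteq\psi$. Every partial function settles every finite theory.

**Proposition 6** (Based on [19]) *Suppose $(P_i)$ covers $\mathcal C\subseteq\mathcal R$, and every subfunction of a member of $\mathcal C$ settles every $P_i$. Then $\mathcal C\in\mathbf{SubBc}$. In particular, every finitely covered class is in $\mathbf{SubBc}$.*

Proof. On a segment of length $n$ with content $\alpha$, choose the least $i\le n$ with $P_{i,n}[\alpha]\ne\emptyset$. If there is none, output $0$. Otherwise output the following program. On input $x$, it searches for an $s$ such that $\{h(x)\mid h\in P_{i,s}[\alpha]\}$ has exactly one element, and it returns that element.

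Consider a text for $\psi\subseteq f\in\mathcal C$. By (F1), the chosen index converges to the least $i$ with $P_i[\psi]\ne\emptyset$. Since $\psi$ settles $P_i$, the content $\alpha$ eventually satisfies $P_i[\alpha]=P_i[\psi]$. From then on, by (F2), every program output extends $\psi$. ∎

Note that these programs are total if $P_i[\psi]$ has just one member.

## 4 Characterization of Behaviourally Correct Sublearning

We first extract a finite cover from a predictor that meets very weak requirements. We then build, from any finite cover, a predictor that meets much stronger ones. Together, these constructions give the characterization.

### 4.1 From Predictors to Finite Covers

Fix $k$ and a predictor $G$. For a finite data sequence $\sigma$ with values below $k$, let $P^G_\sigma$ consist of all $h:N\to\{0,\dots,k-1\}$ such that

(i) $\sigma$ is from $h$, and

(ii) if $\tau\sqsupseteq\sigma$ is a finite data sequence from $h$, $x\notin\mathrm{domain}(\tau)$ and $G(\tau,x){\downarrow}$, then $G(\tau,x)=h(x)$.

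A violation of (i) or (ii) is witnessed by a finite part of $h$ and a finite computation. Hence the $P^G_\sigma$ form a uniform sequence of theories. The first lemma is the locking sequence argument of [3].

**Lemma 7** *Let $f\in\mathcal R_k$. If $G$ makes finitely many errors on every complete data sequence from $f$, then $f\in P^G_\sigma$ for some $\sigma$.*

Proof. Otherwise, every finite data sequence from $f$ has a proper extension from $f$ whose last round is an error. Alternate such extensions with appending the pair of $f$ at the least missing argument. This yields a complete data sequence with infinitely many errors. ∎

Lemma 7 concerns a well-chosen $\sigma$. The next lemma controls every $\sigma$, including those that are locking sequences for no function of interest. The chain in its proof is of the kind used to define finite elasticity [18].

**Lemma 8** *If $G$ is $k$-inductive, then every $P^G_\sigma$ is finite.*

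Proof. Suppose $P^G_\sigma$ is infinite. Being compact, it contains an accumulation point $h$. Choose $h_0,h_1,\ldots\in P^G_\sigma-\{h\}$ such that the numbers
$$x_n=\min\{x\mid h_n(x)\ne h(x)\}$$
are strictly increasing. Since $h$ has finite range, we may pass to a subsequence on which $h(x_n)$ has a constant value $c$. Then
$$h_n(x_0)=\dots=h_n(x_{n-1})=c\qquad\text{and}\qquad h_n(x_n)\ne c.$$
No $x_n$ lies in $\mathrm{domain}(\sigma)$, because $h$ and $h_n$ both extend $\sigma$. Thus $\sigma,(x_0,c),(x_1,c),\dots$ is an eventually constant data sequence, and $G$ has a hit on it after $\sigma$. That is, for some $n$, the sequence $\tau=\sigma,(x_0,c),\dots,(x_{n-1},c)$ satisfies $G(\tau,x_n)=c$. But $\tau$ is from $h_n$, and $h_n(x_n)\neq c$. So $h_n$ violates (ii), a contradiction. ∎

### 4.2 From Finite Covers to Mistake Bounds

The learner of Proposition 6 does not directly give a mistake bound. A false theory may err in many rounds before any of its errors is detected, since earlier computations may take longer than later ones. The predictor cannot wait for the earlier computations, because some of them may diverge. Nor does it know how many of them can diverge.

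We handle this by charging a theory for each past round that it has not yet explained. The higher the charge, the more theories must agree before a prediction is made. Adding a mistake count to an index is familiar from [15]. Here the sum determines whose agreement is needed.

**Theorem 9** *Let $(P_i)$ be a uniform sequence of finite theories, and put $U_j=P_0\cup\dots\cup P_j$. There is a predictor which, for all $j$ and all $f\in U_j$, makes at most*
$$j^2+\mathrm{card}\bigl(U_{j+\mathrm{card}(U_j)}\bigr)$$
*mistakes on every data sequence from $f$.*

Proof. Put $U_{j,s}=P_{0,s}\cup\dots\cup P_{j,s}$. These sets increase with $j$ and decrease with $s$. Given $\sigma=(x_0,y_0),\dots,(x_{n-1},y_{n-1})$ and $x$, the predictor runs the following stages for $s=0,1,\dots$.

Stage $s$

1. Let $i\le s$ be least with $U_{i,s}[\sigma]\ne\emptyset$. If there is no such $i$, go to stage $s+1$.
2. Call a round $r<n$ *open* if some $h\in U_{i,s}[\sigma[r]]$ has $h(x_r)\ne y_r$. Let $u$ be the number of open rounds.
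3. If all members of $U_{i+u,s}[\sigma]$ have the same value at $x$, output this value and halt. Otherwise go to stage $s+1$.

End stage $s$

Each stage is effective by (F2). Fix a data sequence $S$ from $f\in U_j$.

*Errors.* If a round ends in an error with parameters $s,i,u$, then $f\notin U_{i+u,s}$. Hence $i+u<j$.

Suppose rounds $r<n$ both end in errors with the same $i$, at stages $s_r$ and $s_n$. The set $U_{i,s_r}[S[r]]$ is nonempty, and all of its members differ from $y_r$ at $x_r$. Therefore $U_{i,s_r}[S[n]]=\emptyset$. Since $U_{i,s_n}[S[n]]\ne\emptyset$, we get $s_n<s_r$. It follows that $U_{i,s_n}[S[r]]\supseteq U_{i,s_r}[S[r]]$. So round $r$ is open when the error of round $n$ is made.

Thus, at each error, $u$ is at least the number of earlier errors with the same $i$. As $i<j$ and $u<j$, there are at most $j^2$ errors.

*Divergences.* Suppose the predictor diverges in round $n$. By (F2), for large $s$, the parameters $i$ and $u$ take the values obtained by using $U_i$ in place of $U_{i,s}$. For these values, $i\le j$. Each open round is the first round at which some member of $U_i$ disagrees with $S$, so $u\le\mathrm{card}(U_j)$. Hence $i+u\le m$, where $m=j+\mathrm{card}(U_j)$.

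Step 3 never succeeds. By (F2), the members of $U_{i+u}[S[n]]$ therefore take at least two values at $x_n$. So some member of $U_m$ disagrees with $S$ for the first time in round $n$. There are at most $\mathrm{card}(U_m)$ such rounds. ∎

### 4.3 The Characterization

**Theorem 10** *For a $k$-full class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C\in\mathbf{SubBc}$.*

*(b) Some $k$-inductive predictor makes finitely many errors on every complete data sequence from a member of $\mathcal C$.*

*(c) $\mathcal C$ is finitely covered.*

*(d) There are a predictor $G$ and numbers $m(f)$, $f\in\mathcal C$, such that $G$ makes at most $m(f)$ mistakes on every complete data sequence from $f$.*

Proof. (a) ⇒ (b): Let $\mathbf M$ witness (a), and put $G(\tau,x)=\varphi_{\mathbf M(\tau)}(x)$. An infinite data sequence from $f\in\mathcal C$ is a text for a subfunction of $f$, so almost all of its rounds are hits. Every eventually constant data sequence with values below $k$ is from a member of $\mathrm{EC}_k\subseteq\mathcal C$. Hence $G$ is $k$-inductive.

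(b) ⇒ (c): By Lemmas 7 and 8, the theories $P^G_\sigma$ form a finite cover.

(c) ⇒ (a) is Proposition 6, and (c) ⇒ (d) is Theorem 9.

(d) ⇒ (b): Every finite data sequence from $f$ extends to a complete one. So the bound $m(f)$ holds on all data sequences from $f$. Applying this to the members of $\mathrm{EC}_k$ shows that $G$ is $k$-inductive. ∎

Condition (d) speaks only of complete data. Condition (b) uses incomplete data only for eventually constant functions. Hence, if a machine **Bc**-learns a class $\mathcal C\subseteq\mathcal R_k$ from complete texts and also **Bc**-sublearns $\mathrm{EC}_k$, then the whole of $\mathcal C$ is in **SubBc**.

**Corollary 11** *Let $\mathcal C,\mathcal D\in\mathbf{SubBc}$ be $k$-full. Then $\mathcal C\cup\mathcal D\in\mathbf{SubBc}$, and $\Theta(\mathcal C)\in\mathbf{SubBc}$ for every general recursive $\Theta$. If $k=2$, the Boolean algebra generated by $\mathcal C\cup\mathcal D$ is in $\mathbf{SubBc}$.*

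Proof. Combine Theorem 10 with Propositions 5 and 6. ∎

**Corollary 12** *Let $\mathcal C\subseteq\mathcal R_2$ be closed under negation and under finite variations within $\mathcal R_2$. Then $\mathcal C\in\mathbf{SubBc}$ iff $\mathcal C$ is finitely covered.*

Proof. We may assume that $\mathcal C$ has a member $f_0$. Addition of $f_0$ modulo 2 is an involution on predicates. It preserves finite covers by Proposition 5. It preserves sublearnability, since data and hypotheses can be translated pointwise. It maps $\mathcal C$ to a 2-full class, to which Theorem 10 applies. ∎

### 4.4 The Role of the Assumptions

For predicates, both constants are needed, even when the class is closed under finite variations.

**Theorem 13** *There is a class $\mathcal C\subseteq\mathcal R_2$, containing* Zero *and closed under finite variations within $\mathcal R_2$, such that $\mathcal C\in\mathbf{SubBc}$ but $\mathcal C\cup\mathrm{EC}_2\notin\mathbf{SubBc}$. In particular, $\mathcal C$ is not finitely covered.*

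Proof. Call $\langle e,0\rangle,\langle e,1\rangle,\dots$ *column $e$*. For fixed $e$, read a binary string $\rho$ as a data sequence along this column. Say that $G_e$ *predicts 1 after $\rho$* if $G_e(\rho,\langle e,|\rho|\rangle)=1$. We define a theory $Q_e$ whose models are predicates that vanish outside column $e$. Let $\rho_0$ be empty.

Stage $j$

For $t=0,1,\dots$, do the following.

1. Require column $e$ to begin with $\rho_j1^a0^{t-a}$ for some $a\le t$.
2. If, for some $n\le t$, $G_e$ predicts 1 after $\rho_j1^n$ within $t$ steps, take the least such $n$. Put $\rho_{j+1}=\rho_j1^n0^{t+1}$ and go to stage $j+1$.

End stage $j$

If all stages end, $Q_e$ has a single model $g_e$, which is recursive. Otherwise, say that $e$ *stalls*, at some stage $j$. In that case the models are those whose column $e$ is $\rho_j1^\infty$ or $\rho_j1^a0^\infty$ for some $a$. Let $\mathcal C$ consist of the predicates that are finite variants of Zero, or of $g_e$ for a non-stalling $e$.

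Cover $\mathcal C$ by the theories obtained from $\{\mathrm{Zero}\}$ and from the $Q_e$ by overwriting with a finite $\{0,1\}$-valued function. Let $\psi\subseteq f\in\mathcal C$. To apply Proposition 6, we need only show that $\psi$ settles each theory $Q$ obtained from a stalling $e$, since the other theories are finite.

All members of $Q$ agree outside column $e$. So $\psi$ settles $Q$ if its domain meets that column in a finite set. Otherwise, $\psi$ takes the value $0$ arbitrarily far down the column, because $f$ has only finitely many ones there. A sufficiently late zero leaves only finitely many members of $Q$, and again $\psi$ settles $Q$. Hence $\mathcal C\in\mathbf{SubBc}$.

Now suppose $\mathcal C\cup\mathrm{EC}_2\in\mathbf{SubBc}$. As in the proof of Theorem 10, some $G_e$ makes finitely many mistakes on every data sequence from a member of this class. If $e$ stalls at stage $j$, then $G_e$ has no hit after $\rho_j$ on the sequence $\rho_j1^\infty$ along column $e$. This sequence is from a member of $\mathrm{EC}_2$. If $e$ does not stall, then each stage yields an error of $G_e$ along column $e$ of $g_e$. Both cases are contradictory. The last assertion follows from Propositions 5 and 6, as $\mathrm{EC}_2$ is finitely covered. ∎

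The restriction on the range is needed too. The next example is a variant of the self-describing classes in [12].

**Proposition 14** *Some class in $\mathbf{SubBc}$ contains all eventually constant functions from $N$ to $N$ and is not finitely covered.*

Proof. Let $\mathcal D$ consist of all $f$ such that, for some $e$ and some predicate $g$, we have $f=\varphi_e$ and $f(x)=\langle e,x,g(x)\rangle$ for all $x$. Add all eventually constant functions to $\mathcal D$.

A learner inspects the last two new pairs in the text. If they have the same value $c$, it extends the data by $c$. Otherwise it outputs the first component of the last value. Members of $\mathcal D$ are injective, so this learner succeeds on all infinite subfunctions. Hence the class is in **SubBc**.

By the recursion theorem, projection to the third component maps $\mathcal D$ onto $\mathcal R_2$. By Propositions 5 and 6, a finite cover of $\mathcal D$ would make $\mathcal R_2$ **Bc**-learnable. ∎

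## 5 Comparison of the Criteria on Full Classes

On full classes, the stricter sublearning types correspond to stricter conditions on the models of each theory. Part (a) below is a variant of [12, Corollary 41] and is included to complete the comparison.

**Theorem 15** *Let $\mathcal C$ be $k$-full.*

*(a) $\mathcal C\in\mathbf{InfPartSubEx}$ iff $\mathcal C$ has a cover by theories with at most one model iff $\mathcal C\in\mathbf{NUM}$.*

*(b) $\mathcal C\in\mathbf{InfTotSubBc}$ iff $\mathcal C$ has a cover in which any two distinct models of the same theory agree at only finitely many arguments.*

Proof. (a) Let $\mathbf M$ witness $\mathcal C\in\mathbf{InfPartSubEx}$. Let $Q_{\sigma,p}$ consist of the $k$-valued $h$ that extend $\sigma$ and for which no data sequence $\tau\sqsupseteq\sigma$ from $h$ has $\mathbf M(\tau){\downarrow}\ne p$. These theories cover $\mathcal C$. Otherwise, as in Lemma 7, we could build a complete data sequence from a member of $\mathcal C$ on which $\mathbf M$ converges to no $p$.

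Let $h\in Q_{\sigma,p}$ and $x\in N$. Extend $\sigma$ by $(x,h(x))$, if this pair is new, and then by infinitely many pairs of $h$ with a common value. The result is from a member of $\mathrm{EC}_k$. So $\mathbf M$ converges on it, necessarily to $p$, and $\varphi_p(x)=h(x)$. Hence $Q_{\sigma,p}\subseteq\{\varphi_p\}$.

Next, let any class have a cover $(P_i)$ by theories with at most one model. Define $g_i(x)$ by waiting until $\{h(x)\mid h\in P_{i,s}\}$ has at most one element. Return that element, or $0$ if there is none. By (F2), the $g_i$ are total and include all the models. So the class is in **NUM**. Finally, $\mathbf{NUM}\subseteq\mathbf{InfPartSubEx}$.

(b) Let $\mathbf M$ witness $\mathcal C\in\mathbf{InfTotSubBc}$, and put $G(\tau,x)=\varphi_{\mathbf M(\tau)}(x)$. By Lemma 7, the $P^G_\sigma$ cover $\mathcal C$. Suppose $h,h'\in P^G_\sigma$ agree infinitely often. Extend $\sigma$ by infinitely many of their common pairs, all with the same value. Some prefix $\tau\sqsupseteq\sigma$ of this sequence makes $\varphi_{\mathbf M(\tau)}$ total. By (ii), both $h$ and $h'$ equal $\varphi_{\mathbf M(\tau)}$ outside $\mathrm{domain}(\tau)$. They also agree on $\mathrm{domain}(\tau)$, so $h=h'$.

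Conversely, take such a cover, with all values below $k$. Among any $k+1$ functions with values below $k$, two agree infinitely often. So every theory is finite. An infinite $\psi$ has at most one extension in each theory. By the note after Proposition 6, almost all hypotheses of that learner are total and correct. ∎

By (a) and the results quoted in Section 2.1, all four **Ex**-types and **AllTotSubBc** agree with **NUM** on full classes. There is no further collapse.

**Theorem 16** *There are 2-full classes $\mathcal C_1\in\mathbf{InfTotSubBc}-\mathbf{NUM}$ and $\mathcal C_2\in\mathbf{SubBc}-\mathbf{InfTotSubBc}$.*

Proof. We use a two-branch construction found in [6]. Read binary strings as data sequences in the natural order, and define theories $P_e$ of predicates. Let $\rho_0$ be empty. In stage $j$, run $G_e(\rho_j,|\rho_j|)$. At step $t$ of this computation, require every model to begin with $\rho_j0^t$ or $\rho_j1^t$. If the computation halts at step $t$, choose a bit $c$ different from its output. Put $\rho_{j+1}=\rho_jc^{t+1}$, and require every model to begin with $\rho_{j+1}$.

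Either $P_e$ has one model, or $P_e=\{\rho_j0^\infty,\rho_j1^\infty\}$ for some $j$. By Theorem 15(b), the class $\mathcal C_1=\mathrm{EC}_2\cup\bigcup_eP_e$ is in **InfTotSubBc**. If it were in **NUM**, enumeration would give a total predictor $G_e$ making finitely many errors on each member. But a total $G_e$ errs infinitely often on the model of $P_e$.

Define $\Theta(f)(2x)=f(x)$ and $\Theta(f)(2x+1)=0$. Let $\mathcal C_2=\mathrm{EC}_2\cup\Theta(\mathcal C_1)$. This class is finitely covered. Suppose it has a cover as in Theorem 15(b). Add to each theory the requirement that all odd arguments have value $0$. Each resulting theory has at most one model, and together they cover $\Theta(\mathcal C_1)$. Then $\Theta(\mathcal C_1)\in\mathbf{NUM}$, and hence $\mathcal C_1\in\mathbf{NUM}$, a contradiction. ∎

## 6 Sublearning Combined with Robust Learning

We now turn to functions of arbitrary range. By Proposition 14, sublearning alone does not exclude coding in this setting. Combined with Bārzdiņš' test, it yields exactly the finitely covered classes among the dense ones.

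We first need a recursive bound on the functions in the class. Fix disjoint r.e. sets $X,Y$ that no recursive set separates, with finite approximations $X_s,Y_s$. Define the general recursive operator $\Delta$ by
$$\Delta(t)(\langle n,z\rangle)=\begin{cases}1,&\text{if } z\in X_{t(n)};\\0,&\text{otherwise.}\end{cases}$$
The following argument adapts one of Jockusch [13]. We state it with an oracle, for use in Section 7.

**Lemma 17** *Let $(P_i)$ be a sequence of theories with bound $1$ whose prohibitions are uniformly r.e. in $A$. Suppose all their models are recursive. Then some $A$-recursive function dominates every total $t$ with $\Delta(t)\in\bigcup_iP_i$.*

Proof. Let $\alpha_{n,s}$ be the finite function that maps $\langle n,z\rangle$ to $1$ for $z\in X_s$ and to $0$ for $z\in Y_s$. No recursive predicate extends $\bigcup_s\alpha_{n,s}$. By (F1), there is an $s$ such that $P_{i,s}[\alpha_{n,s}]=\emptyset$ for all $i\le n$. Let $d(n)$ be the least such $s$. Then $d$ is $A$-recursive.

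Suppose $\Delta(t)\in P_i$ and $n\ge i$. If $t(n)\ge d(n)$, then $\Delta(t)$ extends $\alpha_{n,d(n)}$, contrary to the choice of $d(n)$. So $t(n)<d(n)$. ∎

**Theorem 18** *For a dense class $\mathcal C\subseteq\mathcal R$, the following are equivalent.*

*(a) $\Theta(\mathcal C)\in\mathbf{SubBc}$ for every general recursive operator $\Theta$.*

*(b) $\mathcal C$ is finitely covered.*

*In particular, the equivalence holds for every class closed under finite variations.*

Proof. (b) ⇒ (a) follows from Propositions 5 and 6.

Assume (a). We first show that $\Gamma(\mathcal C)$ is finitely covered for every general recursive $\Gamma$ that maps all total functions to predicates.

Define an operator $\Xi$ that reads the parities of $f(1),f(2),\dots$ in consecutive pairs. On a pair $(0,c)$, it appends $c$ to its output. On a pair $(1,c)$, it appends $c^\infty$ and stops reading. For $a\in\{0,1\}$, let
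$$\Theta_a(f)=\begin{cases}\Xi(f),&\text{if } f(0)\equiv a\pmod 2;\\ \Gamma(f),&\text{otherwise.}\end{cases}$$
Both operators are general recursive. Since $\mathcal C$ is dense, both classes $\Theta_a(\mathcal C)$ are 2-full. By (a) and Theorem 10, both are finitely covered. Their union contains $\Gamma(\mathcal C)$.

Apply this first with $\Gamma=\Delta$. Models of finite theories are recursive. So Lemma 17 gives a recursive $d$ that dominates every $f\in\mathcal C$.

Apply it next with the operator defined by $\Gamma(f)(\langle x,y\rangle)=1$ if $f(x)=y$, and $0$ otherwise. Let $(P_i)$ be a finite cover of $\Gamma(\mathcal C)$, with bound $1$. Put
$$Q_{i,c}=\{h\mid (\forall x)[h(x)\le c+d(x)]\text{ and }\Gamma(h)\in P_i\}.$$
This is a uniform sequence of theories, because $\Gamma(h)\notin P_i$ is witnessed by a finite part of $h$ and a finite computation. It covers $\mathcal C$. Each $Q_{i,c}$ is finite, since $\Gamma$ is injective.

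For the last assertion, a nonempty class closed under finite variations is dense, and the empty class satisfies both conditions. ∎

Density cannot be omitted, because of the kind of self-reference used by Fulk [9].

**Proposition 19** *Some class satisfies (a) of Theorem 18 and is not finitely covered.*

Proof. Let $\mathcal F$ consist of all $f\in\mathcal R_2$ such that, for some $e$, $f$ begins with $0^e1$ and $f=\varphi_e$. By the recursion theorem, every member of $\mathcal R_2$ is a finite variant of a member of $\mathcal F$. By Propositions 5 and 6, $\mathcal F$ is not finitely covered.

Given $\Theta$, conjecture $\Theta(\mathrm{Zero})$ until a datum contradicts it. If this happens at $x$, compute the use $u$ of $\Theta(\mathrm{Zero})(x)$. The underlying $f\in\mathcal F$ then has a program $e\le u$. Proceed as in [8]. Among the partial functions $\Theta(\varphi_e)$, $e\le u$, discard those found to contradict the data. Conjecture the program that returns the first value produced by a remaining one. Eventually no remaining function contradicts the input subfunction, and one of them extends it. ∎

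## 7 Sublearning with Oracles

As in [1,7], we now give the learning machine an oracle, while its hypotheses remain programs without an oracle.

**Theorem 20** *For every set $A$, the following are equivalent.*

*(a) $A$ is high.*

*(b) $\mathcal R$ is $\mathbf{AllTotSubEx}$-learnable with oracle $A$.*

*(c) $\mathcal R$ is $\mathbf{SubBc}$-learnable with oracle $A$.*

*(d) $\mathcal R_2$ is $\mathbf{SubBc}$-learnable with oracle $A$.*

Proof. (a) ⇒ (b): We use a dominating function as a time bound, which is a standard device. Let $d\le_TA$ dominate all members of $\mathcal R$. On a segment of length $n$ with content $\alpha$, find the least $\langle e,c\rangle$ such that

- $\Phi_e(x)\le c+d(x)$ for all $x\le n$ and all $x\in\mathrm{domain}(\alpha)$, and
- $\alpha\subseteq\varphi_e$.

Output $e$. On a text for $\psi\subseteq f\in\mathcal R$, the chosen pair converges to the least one for which the time bound holds everywhere and $\psi\subseteq\varphi_e$. Such a pair exists, and its $\varphi_e$ is total.

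(b) ⇒ (c) ⇒ (d) is immediate.

(d) ⇒ (a): Let $\mathbf M$ witness (d), and put $G(\tau,x)=\varphi_{\mathbf M(\tau)}(x)$. Take $k=2$. The prohibitions of the $P^G_\sigma$ are uniformly r.e. in $A$. By the proof of Lemma 7, these theories cover $\mathcal R_2$.

We claim that every $h\in P^G_\sigma$ is recursive without the oracle. Let $c\in\{0,1\}$, and suppose $h^{-1}(c)$ is infinite. Extend $\sigma$ by all remaining pairs of $h$ with value $c$. The result is a text for a subfunction $\psi$ of a member of $\mathrm{EC}_2$. So some prefix $\tau\sqsupseteq\sigma$ satisfies $\psi\subseteq\varphi_{\mathbf M(\tau)}$. For $x\notin\mathrm{domain}(\tau)$, we then have
$$h(x)=c\iff\varphi_{\mathbf M(\tau)}(x){\downarrow}=c.$$
The forward implication holds by the choice of $\tau$, and the reverse implication is condition (ii). Since $\mathbf M(\tau)$ is a program without an oracle, $h^{-1}(c)$ is r.e. This is also true when $h^{-1}(c)$ is finite. Thus $h^{-1}(0)$ and $h^{-1}(1)$ are both r.e., which proves the claim.

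For every $t\in\mathcal R$, the predicate $\Delta(t)$ is recursive, and so it lies in some $P^G_\sigma$. By Lemma 17, one $A$-recursive function dominates all members of $\mathcal R$. By Martin's theorem, $A$ is high. ∎
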